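# On the time degree of polynomial feedback laws for finite horizon control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law for the system $y'=f+Bu$ with quadratic control cost can be learned by minimizing the closed loop cost, averaged over initial times and states, over polynomials in time and space. We ask whether the degree in time has to grow for this method to converge. We give a complete answer for autonomous analytic drifts with a one-sided growth bound, on sufficiently large state domains. Unless $B$ has rank one and $f$ takes values in its range, polynomials that are *affine in time* are asymptotically optimal for all nonnegative $C^1$ costs, whereas time-independent ones in general are not. In the exceptional case there are smooth costs for which no fixed time degree suffices. The positive result also covers a class of nonautonomous drifts and needs no smoothness of the value function. No rate of convergence is obtained.

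## 1. Introduction

Optimal feedback laws are determined by the Hamilton-Jacobi-Bellman (HJB) equation, which is too expensive to solve on a grid in high dimension. One alternative is to compute a polynomial surrogate of the value function $V$, by Galerkin methods [10], by regression [3], or by sum-of-squares programming [9]. Another is to choose the surrogate which minimizes the averaged closed loop cost [14, 15]. Kunisch and Vásquez-Varas [11] developed this second approach for finite horizon problems, where the average is taken over initial times as well as initial states. Their ansatz is $\sum_{j<m}t^jv_j(y)$, with polynomials $v_j$ of degree $n$. They prove convergence as $m,n\to\infty$ when $V$ is smooth, and they experiment with $m$ between 5 and 30. For infinite horizon problems, convergence with nonsmooth $V$ is established in [12, 13]. All these convergence results rest on approximating $V$.

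Here we ask what happens if $m$ stays fixed and only $n$ grows. Then $V$ can in general not be approximated, even in $L^1$, so one expects a positive optimality gap. We show that for a large class of systems there is none, already for $m=2$. The drift is assumed to be smooth with a one-sided growth bound, and the state domain to be large enough. In addition we need one of two conditions:

- the drift lies in the range of $B$, and $B$ has rank at least two;
- some unactuated coordinate has a nonzero, analytic, time-independent velocity.

These conditions cover the three test problems of [11]. We also show that $m=1$ is not enough in general, and that scalar systems are rigid. For autonomous analytic drifts this determines the least time degree that works for all costs.

The reason for the positive result is that the feedback only needs to be accurate where the trajectories are. An affine dependence on time is enough to sort trajectories onto thin tracks according to the current time. On a track, the position then reveals the time.

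Several ingredients have precedents. Steering trajectories into the vicinity of finitely many nearly optimal ones is the idea behind patchy feedbacks [2, 5], which are discontinuous and treat problems with free terminal time. That small oscillations of a potential change the effective dynamics is known from wiggly energies [1, 17]. Restricted time dependence has been studied for the transport of measures. De Nitti and Fernández-Real [7] transport one density to another with an autonomous field, without prescribing intermediate states or minimizing a running cost. Li, Liu, Liverani and Zuazua [16] track whole trajectories with networks whose biases are affine in time, but these networks approximate the vector field itself. We know of no earlier result on optimality at a fixed time degree.

Section 2 describes the control problem, and Section 3 states the learning problem and the results. Sections 4 and 5 contain the constructions for the two classes of systems. Section 6 passes to polynomials, Section 7 proves the negative results, and Section 8 gives examples.

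We write $Q_R=(-R,R)^d$, and $\mathcal H^k$ for Hausdorff measure. A *cutoff* is a smooth function with values in $[0,1]$. A function $v=v_0(y)+tv_1(y)$ is called *time-affine*, and we set $\|v\|_K=\sup_{[0,T]\times K}(|v|+|\partial_tv|)$, omitting $K$ when $K=\mathbb R^d$. Gradients are taken in space.

## 2. Control problem and dynamic programming

For $\zeta=(t_0,y_0)$ we consider
$$
V(\zeta)=\min_u J(\zeta,u),\qquad J(\zeta,u)=\int_{t_0}^T\Big(\ell(t,y)+\frac\beta2|u|^2\Big)dt+g(y(T)),
$$
subject to $y'=f(t,y)+Bu$, $y(t_0)=y_0$. Throughout, $\beta>0$, $B\neq0$ is a constant matrix of rank $r$, the functions $\ell,g\ge0$ are $C^1$, and
$$
f\in C^\infty([0,T]\times\mathbb R^d;\mathbb R^d),\qquad y\cdot f(t,y)\le C(1+|y|^2). \tag{1}
$$
We use (1) only through its consequence that the state is bounded in terms of $|y_0|$ and $\|u\|_{L^2}$. By the direct method, optimal controls exist and $V$ is continuous. By the maximum principle, optimal controls are continuous, and uniformly bounded for $y_0$ in a bounded set (see [6, Chapter 7] for background).

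To a potential $v(t,y)$ we associate
$$U_v=-\beta^{-1}B^\top\nabla v,\qquad F_v=f+BU_v.$$
If $V$ is $C^1$, it solves the HJB equation, and completing the square gives, for every control,
$$
J(\zeta,u)-V(\zeta)=\frac\beta2\int_{t_0}^T|u(t)-U_V(t,y(t))|^2dt. \tag{2}
$$

In the proofs we use a normal form. Choose an invertible matrix $S$ with $SBB^\top S^\top=\beta\,\mathrm{diag}(I_r,0)$. Its last $d-r$ rows can be any basis of $\ker B^\top$. Take $Sy$ as the new state and discard the components of the control in $\ker B$. Then
$$
\beta=1,\qquad B=\begin{pmatrix}I_r\\0\end{pmatrix},\qquad y=(x,z)\in\mathbb R^r\times\mathbb R^{d-r},\qquad U_v=-\nabla_xv .
$$
This preserves closed loop costs and degrees in time.

## 3. Statement of the learning problem and of the results

Let $\omega\subset\mathbb R^d$ be nonempty, open and bounded, and put $Z=(0,T)\times\omega$. For a feedback $U$, let $\mathcal V_U(\zeta)$ be the cost of its closed loop trajectory from $\zeta$. We write $\mathcal V_v$ when $U=U_v$, and
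$$
\mathcal J(v)=\frac1{|Z|}\int_Z\mathcal V_v\,d\zeta,\qquad \mathcal J^*=\frac1{|Z|}\int_ZV\,d\zeta .
$$
Since $\mathcal V_v\ge V$, the gap $\mathcal J(v)-\mathcal J^*$ is the normalized $L^1$ distance between $\mathcal V_v$ and $V$.

Let $\Lambda_n$ be either the total degree index set $\{\alpha:\sum_i\alpha_i\le n\}$ or the hyperbolic cross $\{\alpha:\prod_i(\alpha_i+1)\le n+1\}$. Put
$$v_\theta=\sum_{j=0}^{m-1}\sum_{\alpha\in\Lambda_n}\theta_{j,\alpha}t^jy^\alpha .$$
Thus $m=2$ means time-affine. Monomials with $B^\top\nabla y^\alpha\equiv0$ may be dropped, but all others are kept. Given a bounded open set $\Omega$, $\gamma>0$ and $\varrho\in[0,1]$, the learning problem is
$$
\min_\theta\ \mathcal J(v_\theta)+\gamma\Big(\frac{1-\varrho}2|\theta|_2^2+\varrho|\theta|_1\Big). \tag{3}
$$
The minimum is taken over those $\theta$ whose closed loop trajectories from $Z$ stay in $\overline\Omega$.

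**Hypothesis 3.1.** One of the following holds.

- **(H1)** $r\ge2$, and $f(t,y)\in\operatorname{Ran}B$ for all $(t,y)$.
- **(H2)** There is $e\in\ker B^\top$ such that $c(y)=e\cdot f(t,y)$ is independent of $t$, real analytic, and not identically zero.

**Theorem 1.** *Assume (1) and Hypothesis 3.1. There is a bounded set $\Omega_*$, depending only on the control problem and on $\omega$, with the following property. Let $\Omega\supset\Omega_*$, let $m\ge2$ be fixed, and let $\gamma=\gamma_n>0$ tend to zero. Then (3) has a solution $\theta_n$ for all large $n$, and every sequence of solutions satisfies*
$$\lim_{n\to\infty}\|\mathcal V_{v_{\theta_n}}-V\|_{L^1(Z)}=0.$$

For the converse statements, let $\mathcal P_m$ be the set of all $\sum_{j<m}t^jv_j(y)$ with $v_j\in C^2(\mathbb R^d)$ whose closed loop trajectories from $Z$ exist up to time $T$. We say that *$m$ suffices* if $\inf_{\mathcal P_m}\mathcal J=\mathcal J^*$.

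**Theorem 2.** *Assume (1), that $V\in C^2([0,T]\times\mathbb R^d)$, and that $m$ suffices.*

*(a) If $r=1$ and $f$ takes values in $\operatorname{Ran}B$, then for every $y\in\omega$ the function $U_V(\cdot,y)$ coincides with a polynomial of degree less than $m$ on $\{t\in(0,T):F_V(t,y)\ne0\}$.*

*(b) If $m=1$ and $f$ is autonomous, then $U_V$ is independent of $t$ on $Z$.*

**Corollary 3.** *Let $f$ be autonomous and real analytic, and satisfy (1). If $r=1$ and $f$ takes values in $\operatorname{Ran}B$, there are smooth costs $\ell,g\ge0$ for which no $m$ suffices. In every other case, $m=2$ suffices for all $C^1$ costs $\ell,g\ge0$, and there are smooth costs for which $m=1$ does not.*

We now fix the setting for the proof of Theorem 1. We pass to the normal form. Since $\mathcal V_v-V\ge0$, it is enough to construct potentials with small gap for a larger set $\omega$. In Sections 4 and 5 we therefore take $\omega$ to be a cube centered at the origin. We choose the following objects in order.

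- The number $\bar u$ is strictly larger than a bound for all optimal controls with $\zeta\in\overline Z$. By smoothing, for every such $\zeta$ and every $\eta>0$ there is $u\in C^\infty([0,T];\mathbb R^r)$ with $|u|<\bar u$ and $J(\zeta,u)<V(\zeta)+\eta$. We call such a control *$\eta$-optimal*.
- The cube $Q_R$ contains all trajectories from $\overline Z$ with $|u|\le\bar u+1$.
- The class $\mathcal A$ consists of the time-affine potentials with $v_0,v_1\in C_c^\infty(Q_{R+1})$.
- The cube $Q_{R_*}$ contains all closed loop trajectories from $\overline Z$ of all $v\in\mathcal A$. It exists because the control vanishes outside $Q_{R+1}$.
- The number $A\ge\bar u+1$ bounds $|f|$ on $[0,T]\times Q_{R_*}$.

The main work is the proof of the following statement.

**Proposition 4.** *Under (1) and Hypothesis 3.1, $\inf_{\mathcal A}\mathcal J=\mathcal J^*$.*

## 4. Systems whose drift lies in the range of $B$

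In this section we prove Proposition 4 under (H1). Until the last step we assume $r=d\ge2$, so that the closed loop system is $y'=f-\nabla v$. The gradients of our potentials will be very large. The first lemma shows that this is harmless.

**Lemma 5.** *If a closed loop trajectory of $v\in\mathcal A$ stays in $K\subset Q_{R_*}$ during $[t_1,t_2]$, then*
$$\frac12\int_{t_1}^{t_2}|\nabla v|^2dt\le(2+T)\|v\|_K+\frac{A^2}2(t_2-t_1).$$

*Proof.* Integrate $\frac d{dt}v(t,y(t))=\partial_tv+f\cdot\nabla v-|\nabla v|^2\le\partial_tv+\frac12A^2-\frac12|\nabla v|^2$. ∎

The second lemma turns finitely many curves into closed loop trajectories.

**Lemma 6.** *Let $P\subset Q_R$ be compact, and let $w(y)$ be smooth near $P$ with $|w|\le1$. Let $q_i:[t_i,T]\to Q_R$, $t_i<T$, be finitely many smooth curves with $|q_i'|\le A_1$. Assume that*

- *the $q_i(t_i)$ are distinct points of $P$ at which $w=0$;*
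- *$q_i(t)\notin P$ for $t>t_i$;*
- *$q_i'=f(t,q_i)-\nabla w(q_i)\neq0$ for $t$ near $t_i$.*

*Then there is $v\in\mathcal A$, equal to $w$ near $P$, whose closed loop trajectories from $(t_i,q_i(t_i))$ never return to $P$ and are as close to $q_i$ in $C^1$ as we wish. Moreover $\|v\|\le C$, where $C$ depends only on $A$, $A_1$ and $T$.*

*Proof.* We first put the curves in general position, by a $C^1$-small perturbation that is fixed near the initial times. By the multijet transversality theorem [8, Chapter II], we may assume that they are immersed, and that their only multiple points are finitely many transversal double points. We may also assume that no double point is an endpoint, and that the two passages through a double point occur at different times. For $d\ge3$ there are no double points. Put $p_i(t)=f(t,q_i(t))-q_i'(t)$.

Let $y^*$ be a double point, with passage times $t^1\ne t^2$. Let $a(t)$ be the affine function whose values at $t^1,t^2$ are the two corresponding values of $p_i$. Put $\pi(t,y)=a(t)\cdot(y-y^*)$. The solution of $y'=f-\nabla\pi$ through $(t^k,y^*)$ differs from the given branch by $O(|t-t^k|^2)$. Gluing it in with a cutoff on a time interval of length $\mu$ changes the branch by $O(\mu)$ in $C^1$. By transversality, no new double point appears. Hence we may assume that $p_i(t)=\nabla\pi(t,q_i(t))$ near both passage times. At an initial point the same identity holds with $\pi=w$.

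At each of these special times $t^*$, the function $\pi(t,q_i(t))$ vanishes and has derivative $p_i\cdot q_i'$. Multiply it by a cutoff on a short interval around $t^*$, and sum over the special times. This gives smooth functions $\alpha_i$ with $|\alpha_i|+|\alpha_i'|\le C$ and $\alpha_i(t)=\pi(t,q_i(t))$ near each special time. We look for $v$ with
$$
v(t,q_i(t))=\alpha_i(t),\qquad\nabla v(t,q_i(t))=p_i(t). \tag{4}
$$

We solve (4) locally. Near $P$ we take $w$, near a double point we take $\pi$, and away from the curves we take $0$. Near any other point of a curve $q=q_i$, choose a smooth function $\tau(y)$ with $\tau(q(t))=t$, extending the data slightly beyond $T$ if necessary. There we take
$$
\alpha(\tau)+p(\tau)\cdot(y-q(\tau))+(t-\tau)\big(\alpha'(\tau)-p(\tau)\cdot q'(\tau)\big),\qquad\tau=\tau(y).
$$
This function is time-affine. At $y=q(t)$ the terms containing $\nabla\tau$ cancel in its gradient, so it satisfies (4).

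Each local solution has $\|\cdot\|\le C$ on a sufficiently small neighborhood. We glue them with a partition of unity in $y$, one member of which equals $1$ near $P$. The local solutions have the same values and the same gradients along the curves, so the result satisfies (4). Thus $q_i'=f-\nabla v$. ∎

*Proof of Proposition 4 under (H1).* Fix $\eta\in(0,1/10)$. The constants $C$ below do not depend on $\eta$.

**Step 1: platforms.** Choose $h=T/N\le\eta$, with $N\ge3$, so small that $V$ oscillates by at most $\eta$ on subsets of $\overline Z$ of diameter $4h$. For $1\le j\le N-2$ put
$$
I_j=[(j-1+\eta)h,(j-\eta)h],\qquad I_j'=[(j-1+\eta)h,(j-3\eta)h],\qquad t_j=(j-2\eta)h .
$$
Choose a finite $h$-net $\{y_k\}$ of $\omega$. From each point $((j+1)h,y_k)$ choose an $\eta$-optimal trajectory, which we call a *main curve*. Put $K=A+1$, and define $S$ by
$$S\eta h=2A+4(2A+1)/\eta .$$

Divide $\overline\omega$ into congruent closed cubes of side $\lambda_0$, and discard those that meet a main curve. In each remaining cube take the concentric closed cube of side $\lambda=(1-\eta)\lambda_0$. We call it a *platform*. Since $d\ge2$, the main curves form a compact null set. We can therefore fix $\lambda_0$ so small that the platforms cover $\omega$ up to measure $C\eta$, and so that $\lambda_0<\eta h$ and $S\lambda\le\eta$.

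On a platform $P$ we use translated coordinates $(s,\xi)\in[-\lambda,0]\times[0,\lambda]^{d-1}$. Near $P$ we put $w=-Ks$. Choose $2\lambda/3>b_1>\dots>b_{N-2}>\lambda/3$, and let $a_j=(b_j,\lambda/2,\dots,\lambda/2)\in\mathbb R^{d-1}$. The point $(0,a_j)$ will be the exit for trajectories that start during $I_j'$.

**Step 2: tracks.** For each $P$ and $j$ we define a curve starting at $(0,a_j)$ at time $t_j$. It solves $q'=f+Ke_1$ for a short time. It then moves to the boundary of its grid cube and follows faces of the grid to a cube containing a point $y_k$ at distance at most $Ch$ from $P$, chosen as a nearest point of the net. This cube carries no platform. The curve reaches $y_k$ at time $(j+1)h$ and continues along the main curve.

The connecting path has length at most $Ch$, so it can be traversed with speed at most $C$. After smoothing the corners we apply Lemma 6 to the union of the platforms. We obtain $v\in\mathcal A$ with $\|v\|\le C$ and $v=w$ near the platforms. Its trajectory from $(t_j,(0,a_j))$ never returns to a platform, and its cost is at most
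$$
V(\zeta)+C\eta\qquad\text{for every }\zeta\in I_j'\times P. \tag{5}
$$
Here the oscillation bound for $V$ is applied a bounded number of times.

**Step 3: sorting.** We now modify $v$ inside each platform. Put $\tau(\rho)=h\,\#\{j:b_j>\rho\}$ and
$$
\Phi(t,\xi)=\eta T+S\int_0^{\xi_1}(t-\tau(\rho))\,d\rho+Sh\sum_{i\ge2}|\xi_i-\lambda/2| .
$$
This function is time-affine, with $0\le\Phi\le C\eta$ and $\partial_t\Phi=S\xi_1\in[0,\eta]$ on $P$. For $t\in I_j$ we have, almost everywhere,
$$
\operatorname{sign}(\xi_i-a_{j,i})\,\partial_{\xi_i}\Phi\ge S\eta h\qquad(1\le i\le d-1). \tag{6}
$$
In particular $\Phi(t,\cdot)$ is minimal at $a_j$. Let $\Phi_\mu$ be a mollification of $\Phi$ in $\xi$ with radius $\mu$. It satisfies (6) wherever $|\xi_i-a_{j,i}|\ge\mu$.

Choose a smooth function $\Xi(\xi)$ with $0\le\Xi\le C\eta$ which equals the constant $\Phi(t_j,a_j)$ near each $a_j$. Let $\chi$ be a nonincreasing cutoff with $\chi=1$ on $(-\infty,-1]$, $\chi=0$ on $[0,\infty)$, $\chi(-\frac12)=\frac12$ and $\chi'(-\frac12)<0$. Let $\kappa$ be a cutoff supported in $\{s>-\lambda\}\times(0,\lambda)^{d-1}$. We take $\kappa=1$ at the points of $P$ whose distance from every face other than $\{s=0\}$ is at least $\eta\lambda/2$. On $P$ define
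$$
v^\mu=-Ks+\kappa\Big[\chi(s/\mu)\,\Xi+\chi(1+s/\mu)\,(\Phi_\mu-\Xi)\Big].
$$
Outside the platforms put $v^\mu=v$. Then $v^\mu\in\mathcal A$, $\|v^\mu\|\le C$ and $\|v^\mu\|_P\le C\eta$.

Let $P'$ be the set of points of $P$ at distance at least $\eta\lambda$ from $\partial P$. We claim that, as $\mu\to0$, every trajectory from $I_j'\times P'$ leaves $P$ at time $t_j+O(\sqrt\mu)$ and at the point $(0,a_j)+O(\sqrt\mu)$.

Where $s\le-2\mu$ and $\kappa=1$, we have $v^\mu=-Ks+\Phi_\mu$, and hence $1\le s'\le2A+1$. By (6), each $\xi_i$ approaches $a_{j,i}$ with speed at least $4(2A+1)/\eta$ until it is within $\mu$ of it. So the trajectory enters the box
$$\{|\xi-a_j|_\infty\le\mu,\ s\le-3\mu/2\}$$
before $s$ has increased by $\eta\lambda/4$.

It cannot leave this box before time $t_j-\sqrt\mu$. On the lateral faces the inward component of the control is at least $S\eta h/2>A$. On the face $s=-3\mu/2$ we have $\Phi_\mu-\Xi\le-Sb_j\sqrt\mu+O(\mu)$, so that $s'<0$ for small $\mu$. Since $t_j-t_0\ge\eta h>\lambda$, the trajectory satisfies $s\ge-2\mu$ at time $t_j-\sqrt\mu$.

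From then on $s\ge-2\mu$ persists, and $|\xi'|$ is bounded independently of $\mu$. For $t\in I_j$ with $t\ge t_j$ and $\xi$ near $a_j$,
$$\Phi_\mu(t,\xi)\ge\Phi(t,a_j)\ge\Phi(t_j,a_j)=\Xi(\xi)\ge0 .$$
Hence $s'\ge1$, and the trajectory leaves $P$ by time $t_j+2\mu$. This proves the claim.

**Step 4: the cost.** By Lemma 5, such a trajectory pays at most $C\eta$ inside $P$. Just outside $P$ it has $s'\ge1$, so it does not re-enter. By continuous dependence it then follows the track of Step 2 and avoids all platforms. For small $\mu$, (5) therefore gives $\mathcal V_{v^\mu}\le V+C\eta$ on all the sets $I_j'\times P'$.

These sets cover $Z$ up to measure $C\eta$. On the remainder, Lemma 5 gives $\mathcal V_{v^\mu}\le C$. Thus $\mathcal J(v^\mu)\le\mathcal J^*+C\eta$, which settles the case $r=d$.

**Step 5: the case $2\le r<d$.** Now $z$ is constant along trajectories. For each $z$, the preceding steps give a potential in $(t,x)$ whose gap on that slice is less than $\eta$. By continuity, the same potential works on nearby slices.

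Hence the range of $z$ is covered, up to a null set, by finitely many disjoint open cubes $O_k$, each served by a single potential $v^k$. Take $\sum_k\chi_k(z)v^k(t,x)$, with cutoffs $\chi_k\in C_c^\infty(O_k)$ that increase to $1$ on $O_k$. The controls remain uniformly bounded, so the limiting gap is at most $\eta$ by dominated convergence. ∎

## 5. Systems with a moving unactuated coordinate

We now assume (H2). In the normal form we may suppose that $y_d'=c(y)$, with $d>r$. We put $\Sigma=\{c=0\}$.

Away from $\Sigma$, the coordinate $y_d$ is monotone, and a periodic pattern in $y_d$ can re-sort the trajectories over and over. We first build this pattern. We then show that there are nearly optimal feedbacks which need no time dependence near $\Sigma$.

### 5.1 A periodic cell problem

**Lemma 7.** *Let $I_1,\dots,I_N\subset[0,T]$ be disjoint compact intervals, and let $A\ge1$. There is $M\ge A+4$ with the following property. For all $\eta,\vartheta\in(0,1)$, $u_j\in[-A,A]$ and $s_j\in\mathbb Q$, there exist $L>0$, an $L$-periodic set $E\subset\mathbb R$ of density at most $\vartheta$, and a smooth function $w(t,\xi,\sigma)$. This function is affine in $t$, is $1$-periodic with mean zero in $\xi$, is $L$-periodic in $\sigma$, and satisfies (a) and (b).*

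*(a) $|w|\le M$, and $|w|\le A+4$ for $\sigma\notin E$.*

*(b) Let $\varepsilon>0$. On a subinterval of $I_j$, let*
$$\varepsilon\xi'=b(t)+w(t,\xi,\sigma),\qquad\varepsilon\sigma'=c(t),$$
*where $b,c$ are continuous, $|b|\le A$, $0<|c|\le A$ and $|b+u_j-s_jc|\le\eta$. Then $|w-u_j|\le4\eta$ whenever $\sigma\notin E$, except on one time interval during which $\sigma$ varies by at most $2L$.*

*Proof.* We number the intervals increasingly, and work with $\xi\in\mathbb R/\mathbb Z$ and $\sigma\in\mathbb R/L\mathbb Z$. Choose an integer $L\ge2/\vartheta$ with $(L-1)s_j\in\mathbb Z$ for all $j$. We call $\{-1\le\sigma\le0\}$ the *gate*.

*Bands.* For $0<a_1<\dots<a_N<\frac12$, put $\xi_j(\sigma)=a_j$ in the gate and $\xi_j(\sigma)=a_j+s_j\sigma$ for $0\le\sigma\le L-1$. The closed curves $\xi=\xi_j$ and $\xi=\xi_j+\frac12$ cross at finitely many points. Choosing the $a_j$ successively outside finite sets, we ensure that no three of them meet.

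Let $E$ be an open set of measure at most $2$ per period that contains the gate and the $\sigma$-coordinates of all crossings. Define the bands
$$
\mathcal B_j^+=\{|\xi-\xi_j|\le\rho\},\qquad\mathcal B_j^-=\{|\xi-\xi_j-\tfrac12|\le\rho\}.
$$
For small $\rho$, no point lies in three bands, and bands overlap only where $\sigma\in E$. Give the sign $\varsigma=+1$ to the lower edge of $\mathcal B_j^+$ and to the upper edge of $\mathcal B_j^-$. Give the sign $\varsigma=-1$ to the other two edges.

*The field on the bands.* To each point of a band we assign an affine function of $t$ and a neighborhood. The neighborhood lies within distance $2\rho$ in $\xi$ of the corresponding central curve, and it meets only those bands and edges that contain the point.

- If the point lies in just one band, of index $j$, we assign the constant $u_j+3\eta\varsigma$, where $\varsigma=0$ off the edges.
- If it lies in two bands, their indices differ. We assign an affine function $p$ with $\varsigma p\ge A+3$ on $I_j$ for each edge of index $j$ through the point. This is possible because two disjoint intervals are separated by a point. We take the neighborhood inside $\{\sigma\in E\}$.

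All these functions are bounded by a constant $M_1$ that depends only on $A$, $T$ and the intervals. Combine them with cutoffs whose sum is at most $1$ and equals $1$ on the bands. The resulting function $\tilde w$ satisfies

- $\varsigma(\tilde w-u_j)\ge3\eta$ on the edges of index $j$, for $t\in I_j$;
- $|\tilde w|\le A+3$ for $\sigma\notin E$;
- $|\tilde w-u_j|\le3\eta$ on $\mathcal B_j^\pm$, for $\sigma\notin E$.

Its mean $\langle\tilde w\rangle$ in $\xi$ has modulus at most $8N\rho M_1$. We fix $\rho$ so small that this is at most $\eta$.

*The field in the gate.* Choose $\delta>0$ such that the intervals $\arctan I_j$, enlarged by $\delta$ on both sides, are disjoint and lie in $(-\frac\pi2,\frac\pi2)$. Let $\phi:\mathbb R\to\mathbb R$ be smooth and increasing, with $\phi(\xi+\frac12)=\phi(\xi)+\pi$, and let it map $[a_j-\rho,a_j+\rho]$ onto the $j$-th enlarged interval. Put
$$
G(t,\xi)=\frac{2A+3}{\sin\delta}\big(t\cos\phi-\sin\phi\big)=\frac{(2A+3)\sqrt{1+t^2}}{\sin\delta}\,\sin(\arctan t-\phi).
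$$
This function has mean zero in $\xi$, and its bound does not depend on $\rho$. For $t\in I_j$,
$$
G\le-(2A+3)\ \text{ on }[a_j+\rho,\,a_j+\tfrac12-\rho],\qquad G\ge2A+3\ \text{ on }[a_j-\tfrac12+\rho,\,a_j-\rho]. \tag{7}
$$

Finally, set
$$w=\chi G+(1-\chi)(\tilde w-\langle\tilde w\rangle).$$
Here the cutoff $\chi(\sigma)$ equals $1$ in the gate and is supported in $E$. We take its support so close to the gate that $\varsigma(G-u_j)\ge2\eta$ holds there on the edges of index $j$, for $t\in I_j$. Then (a) holds, with $M$ depending only on $A$, $T$ and the intervals. Moreover $|w-u_j|\le4\eta$ on $\mathcal B_j^\pm$ for $\sigma\notin E$.

*Proof of (b).* Outside the gate,
$$\varepsilon(\xi-\xi_j(\sigma))'=(b+u_j-s_jc)+(w-u_j),$$
and in the gate this derivative equals $b+G$. On the edges of index $j$, both expressions have the sign $\varsigma$. Hence the solution can neither leave $\mathcal B_j^+$ nor enter $\mathcal B_j^-$.

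By (7), a solution that is in the gate and outside both bands moves towards $\mathcal B_j^+$ with $|\xi'|>|\sigma'|$. Once it is outside $\mathcal B_j^-$, it therefore reaches $\mathcal B_j^+$ by the end of its next complete passage through the gate. So it is outside $\mathcal B_j^+\cup\mathcal B_j^-$ only during one time interval, in which $\sigma$ varies by at most $L+1$. ∎

**Lemma 8.** *Let $U$ be a smooth feedback with $|U|\le\bar u+1$. Assume that, for all $t$, $U=-\nabla_xv^0$ on a fixed neighborhood of $\Sigma$, where $v^0\in C_c^\infty(Q_{R+1})$ is independent of time. Then $\mathcal V_U$ is a uniform limit on $Z$ of functions $\mathcal V_v$ with $v\in\mathcal A$.*

*Proof.* The trajectories of $U$ stay in $Q_R$, so we may cut off $U+\nabla_xv^0$ outside $Q_R$. We absorb $-\nabla_xv^0$ into the drift, which does not change $c$, and add $v^0$ back at the end. After increasing $A$, we are reduced to the case where $|U|\le A$ and $U$ is supported in $[0,T]\times K$, with $K\subset Q_{R+1}\setminus\Sigma$ compact.

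By Gronwall's inequality, it is enough to make
$$
\int_{t_0}^T|U_v-U|^2(t,y(t))\,dt \tag{8}
$$
uniformly small along the closed loop trajectories of $v$. Let $K'\subset Q_{R+1}$ be a compact neighborhood of $K$ on which $|c|\ge2c_0>0$. The constants $C$ below do not depend on $\eta\in(0,1)$.

*Choice of the cells.* Choose disjoint compact intervals $I_j$ which cover $[0,T]$ up to measure $\eta$. We take them so short that, for each $y\in K'$, $f$ and $U$ oscillate by at most $\eta/8$ on each of them. Let $M$ be given by Lemma 7, and put $\vartheta=\eta/M^2$.

The potential constructed below satisfies $|U_v|\le\sqrt rM+1$, so that $|y'|\le M':=A+\sqrt rM+1$. Introduce the coordinates
$$\lambda_d=y_d,\qquad\lambda_i=y_d+\frac{c_0}{2M'}\,y_i\quad(i<d).$$
Wherever $|c|\ge c_0$, each of them satisfies $c_0/2\le|\lambda_i'|\le2A$ along trajectories. Divide $[0,T]$ into equal subintervals of length $\tau$, so short that $c(y(t))$ varies by at most $c_0$ on each.

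The hyperplanes $\{\lambda_i\in h\mathbb Z\}$ divide $\mathbb R^d$ into cells $O$. The *core* $O'$ is the part of $O$ where every $\lambda_i$ has distance at least $\vartheta h$ from $h\mathbb Z$. Choose $h\le\tau$ so small that the cells meeting $K$ lie in $K'$. We also require that, for each such cell, each $i\le r$ and each $j$, there are $u_j\in[-A,A]$ and $s_j\in\mathbb Q$ with
$$|U_i-u_j|\le\eta,\qquad|f_i+u_j-s_jc|\le\eta\qquad\text{on }I_j\times O.$$
For this, take $u_j=U_i$, and $s_j$ close to $(f_i+U_i)/c$, both evaluated at one point of $I_j\times O$.

Let $w_{O,i}$ and $E_{O,i}$ be given by Lemma 7. The primitive $W_{O,i}=\int_0^\xi w_{O,i}\,d\xi$ is periodic. Take cutoffs $\chi_O$, supported in the interior of $O$ and equal to $1$ near $O'$. Summing over the cells that meet $K$, put
$$
v=-\varepsilon\sum_O\chi_O(y)\sum_{i\le r}W_{O,i}(t,y_i/\varepsilon,y_d/\varepsilon)\in\mathcal A .
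$$
Then $(U_v)_i=\chi_Ow_{O,i}+O(\varepsilon)$ on $O$, and $(U_v)_i=w_{O,i}$ on $O'$. In particular, the announced bound on $U_v$ holds for small $\varepsilon$.

*Estimate of (8).* On a subinterval in which the trajectory misses $K'$, the integrand vanishes. On every other subinterval $|c|\ge c_0$, so all $\lambda_i$ are monotone.

We use the following elementary bound. Suppose $c_0/2\le|\lambda'|\le2A$ on an interval of length $t$. Then $\lambda$ spends time at most $(2/c_0)\vartheta(2At+p)$ in any $p$-periodic set of density $\vartheta$. Consequently, the total time spent in $K'$ outside the cores is at most $C\vartheta$. It contributes at most $CM^2\vartheta=C\eta$ to (8).

By monotonicity, the time spent in the cores consists of a number of intervals that is bounded independently of $\varepsilon$. Fix $i\le r$ and split this time as follows.

- The times at which $y_d/\varepsilon\in E_{O,i}$ have measure at most $C\vartheta+O(\varepsilon)$, and the error there is at most $M+A$.
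- The remaining times outside $\bigcup_jI_j$ have measure at most $\eta$, and the error there is at most $2A+4$.
- At all other times, Lemma 7(b) bounds the error by $5\eta$, except on a set of measure $O(\varepsilon)$.

Thus (8) is at most $C\eta+O(\varepsilon)$, uniformly in $\zeta$. ∎

### 5.2 Crossing the set where the coordinate stops

The next lemma is the usual convexity argument for densities and fluxes, as in [4].

**Lemma 9.** *Let $U_1,\dots,U_p$ be smooth feedbacks bounded by $\bar u+1$, and let $\eta>0$. There is a smooth feedback $U$, which at every point is a convex combination of the $U_k$, such that*
$$\int_Z\mathcal V_U\le\int_Z\min_k\mathcal V_{U_k}+\eta .$$

*Proof.* The trajectories in question stay in $Q_R$, so we may assume that $f,\ell,g$ have compact support. All feedbacks bounded by $\bar u+1$ then have global flows and uniformly bounded costs.

Partition $Z$ into measurable sets according to which $\mathcal V_{U_k}$ is smallest. Approximate their indicator functions in $L^1$ by nonnegative $\theta_k\in C_c^\infty(Z)$. Let $\rho_k>0$ be the smooth solution of
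$$\partial_t\rho_k+\operatorname{div}\big((f+BU_k)\rho_k\big)=\theta_k,\qquad\rho_k(0,y)=\delta e^{-|y|^2}.$$
Put $\rho=\sum_k\rho_k$ and $U=\sum_k\rho_kU_k/\rho$. Then $\rho$ solves the same equation with feedback $U$ and source $\sum_k\theta_k$. By convexity, $\rho|U|^2\le\sum_k\rho_k|U_k|^2$.

The method of characteristics gives
$$
\int_0^T\!\!\int\big(\ell+\tfrac12|U_k|^2\big)\rho_k+\int g\,\rho_k(T)=\int_Z\theta_k\mathcal V_{U_k}+O(\delta),
$$
and likewise for $U$ and $\rho$. Hence $\int_Z(\sum_k\theta_k)\mathcal V_U\le\sum_k\int_Z\theta_k\mathcal V_{U_k}+O(\delta)$. The claim follows when $\delta$ and the $L^1$ errors are small. ∎

**Lemma 10.** *For every $\eta>0$ there is a feedback $U$ as in Lemma 8 with $\int_Z\mathcal V_U\le\int_ZV+C\eta$, where $C$ does not depend on $\eta$.*

*Proof.* **Step 1: the structure of $\Sigma$.** Call a point of $\Sigma$ *regular* if, near it, $c=\psi\phi^k$ with $k\ge1$ and smooth functions $\psi,\phi$ such that $\psi\ne0$ and $\nabla\phi\ne0$. We show that $\mathcal H^{d-1}$-almost every point of $\Sigma$ is regular.

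Near a zero of order $k$, all zeros have order at most $k$. Those of order $k$ lie on a connected analytic hypersurface $\{\phi=0\}$, where $\phi$ is a suitable derivative of $c$ of order $k-1$. If all derivatives of $c$ of order less than $k$ vanish on this hypersurface, its points are regular by Taylor's formula. Otherwise the zeros of order $k$ form an $\mathcal H^{d-1}$-null subset of it. Countably many such neighborhoods cover the zeros of each order, which proves the assertion.

Let $\Sigma_1$ be the hypersurface of regular points in $Q_R$ at which $\nabla_x\phi\ne0$. By Vitali's theorem, there are disjoint closed balls $O_1,O_2,\dots\subset Q_R$ whose interiors cover $\mathcal H^{d-1}$-almost all of $\Sigma_1$. We take them so small that, near $O_l$, we have $c=\psi_l\phi_l^{k_l}$ with $\psi_l\neq0$ and $\nabla_x\phi_l\ne0$.

**Step 2: typical trajectories.** Fix a smooth control $u$ with $|u|<\bar u$. For almost every $\zeta$, its trajectory has the following property:

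> (T) It meets $\Sigma$ only at times in $(t_0,T)$, transversally, and at regular points. Each of these points satisfies $\nabla_x\phi=0$ or lies in the interior of some $O_l$.

To see this, consider the map that sends $(t,t_0,y)$ to $(t_0,y_0)$, where $y_0$ is the position at time $t_0$ of the trajectory through $(t,y)$. It is locally Lipschitz on its domain. So it sends $[0,T]^2\times\mathcal N$ to a null set whenever $\mathcal H^{d-1}(\mathcal N)=0$. When $y$ is restricted to the regular part of $\Sigma$, it is a smooth map between manifolds of dimension $d+1$. Its critical points are the tangencies, so Sard's theorem applies. Finally, almost no trajectory starts or ends on the null set $\Sigma$.

A trajectory satisfying (T) meets $\Sigma$ finitely often. Apply this to a countable $L^2$-dense family of controls. We obtain $p\in\mathbb N$ and $Z'\subset Z$ with $|Z\setminus Z'|<\eta$, such that every $\zeta\in Z'$ has an $\eta$-optimal control satisfying (T) with $l\le p$.

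**Step 3: a time-independent field near $\Sigma$.** For $l\le p$, take cutoffs $\kappa_l$ equal to $1$ on $O_l$, with disjoint supports close to the balls. Put
$$
v^0=-\bar u\cos(y_d/\varepsilon)\sum_{l\le p}\kappa_l\frac{\phi_l}{|\nabla_x\phi_l|},\qquad D=-\nabla_xv^0 .
$$
On $\Sigma$ we have $|D|\le\bar u$, and on $\Sigma\cap O_l$,
$$D=\bar u\cos(y_d/\varepsilon)\,\frac{\nabla_x\phi_l}{|\nabla_x\phi_l|}.$$

Call a control *compatible* with $\zeta$ if its trajectory meets $\Sigma$ only at regular points and at times in $(t_0,T)$, and if at each meeting the two numbers
$$\nu=\nabla\phi\cdot(f+Bu)\qquad\text{and}\qquad\nabla\phi\cdot(f+BD)$$
are nonzero and have the same sign. For a fixed control, this is an open condition on $\zeta$. We claim that every $\zeta\in Z'$ has a compatible $\eta$-optimal control for all sufficiently small $\varepsilon$.

Start from the control of Step 2. At a crossing with $\nabla_x\phi=0$ the two numbers agree. Since $|D|\le\bar u$ on $\Sigma$, their signs still agree after a small perturbation of the control, uniformly in $\varepsilon$.

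Let $t_1<\dots<t_q$ be the other crossing times. As $|u|<\bar u$, the signs agree at $t_i$ as soon as
$$\cos(y_d(t_i)/\varepsilon)=\operatorname{sign}\nu. \tag{9}$$
It remains to move the values of $y_d$ at these crossings.

Let $\delta y$ be the first variation of the state caused by a variation $\delta u$ of the control. Since $y_d'=c=0$ at a crossing, the change of the crossing time has no first order effect on $y_d$. The first variation of $y_d$ at the $i$-th crossing is therefore
$$
e_d\cdot\delta y(t_i)=\int_{t_0}^{t_i}\lambda\cdot B\,\delta u\,dt,\qquad\text{where }\lambda'=-(D_yf)^\top\lambda,\quad\lambda(t_i)=e_d .
$$
The difference $\tilde\lambda=\lambda-e_d$ solves $\tilde\lambda'=-(D_yf)^\top\tilde\lambda-\nabla c(y(t))$ and vanishes at $t_i$. With $\psi$, $\nu$ and $\nabla\phi$ evaluated at the crossing,
$$\nabla c(y(t))=k\psi\nu^{k-1}(t-t_i)^{k-1}(\nabla\phi+o(1)).$$
Hence
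$$B^\top\lambda=B^\top\tilde\lambda=-\psi\nu^{k-1}(t-t_i)^k(\nabla_x\phi+o(1)),$$
which is nonzero shortly before $t_i$.

So there is a smooth variation $\delta u_i$, supported in $(t_{i-1},t_i)$, with a nonzero effect at the $i$-th crossing. It has no effect on earlier crossings. Consider the map that sends $\alpha\in\mathbb R^q$ to the $q$ crossing values of $y_d$ for the control $u+\sum_i\alpha_i\delta u_i$. Its Jacobian at $0$ is triangular and invertible. The image of any small neighborhood of $0$ therefore contains a cube. For small $\varepsilon$, this cube contains a point at which all the conditions (9) hold. This proves the claim.

**Step 4: conclusion.** The set of $\zeta$ that have a compatible $\eta$-optimal control is open. By Fatou's lemma we can fix $\varepsilon$ such that it covers $Z$ up to measure $2\eta$. Then finitely many controls $u_k$ serve all of $Z$ up to measure $3\eta$. Put
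$$U_k^\delta=\chi(c/\delta)\,D+(1-\chi(c/\delta))\,u_k(t),$$
where the cutoff $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\delta$, these feedbacks are bounded by $\bar u+1$.

Suppose that $u_k$ is compatible with $\zeta$. In a fixed neighborhood of each crossing, every convex combination of $u_k$ and $D$ makes $\phi$ monotone with speed bounded below. So the closed loop trajectory of $U_k^\delta$ passes through the layer $\{|c|\le2\delta\}$ in a time that tends to zero with $\delta$. Outside the layer it uses the control $u_k$. Induction over the crossings gives $\mathcal V_{U_k^\delta}(\zeta)\to J(\zeta,u_k)$.

All costs are bounded by a constant that depends only on the data. By dominated convergence, $\int_Z\min_k\mathcal V_{U_k^\delta}\le\int_ZV+C\eta$ for small $\delta$. Apply Lemma 9. The resulting feedback equals $D$ on $\{|c|<\delta\}$, because every $U_k^\delta$ does. ∎

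Lemmas 8 and 10 together prove Proposition 4 under (H2).

## 6. Polynomial learning problem

*Proof of Theorem 1.* Let $\Omega_*$ be the image of $\overline{Q_{R_*+1}}$ in the original coordinates. Given $\eta>0$, Proposition 4 provides $v=v_0+tv_1\in\mathcal A$ with $\mathcal J(v)<\mathcal J^*+\eta$.

Approximate $v_0$ and $v_1$ by polynomials in $C^2(\Omega_*)$. By Gronwall's inequality, the closed loop trajectories and their costs converge uniformly on $Z$. We obtain a time-affine polynomial $\tilde v$ with $\mathcal J(\tilde v)<\mathcal J^*+\eta$ whose trajectories stay in the interior of $\Omega_*$.

For both choices of $\Lambda_n$, this polynomial belongs to the ansatz space for all large $n$. Its penalty is $\gamma_n$ times a number independent of $n$. So (3) is feasible for large $n$. The feasible set is closed, $\mathcal J$ is continuous on it, and the penalty is coercive. Hence a solution $\theta_n$ exists. Comparing it with $\tilde v$ gives
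$$\limsup_{n\to\infty}\mathcal J(v_{\theta_n})\le\mathcal J^*+\eta .$$
Since $\eta$ is arbitrary and $\mathcal V_{v_{\theta_n}}\ge V$, the theorem follows. ∎

**Remark 11.** The trajectories of $\tilde v$ stay in a compact subset of $\Omega$. The same comparison therefore applies to the feasible set used in [11], which is the closure of the set of potentials with this property.

## 7. Necessary conditions on the time degree

In this section $\omega$ is again an arbitrary bounded open set, and we work in the normal form. Let $V$ be $C^2$, and let $(y^*,u^*)$ be the optimal pair from $\zeta\in Z$. By (2) and Gronwall's inequality, every control with $J(\zeta,u)-V(\zeta)\le1$ satisfies
$$
\|y-y^*\|_{L^\infty}+\|u-u^*\|_{L^2}\le C\big(J(\zeta,u)-V(\zeta)\big)^{1/2}. \tag{10}
$$

*Proof of Theorem 2.* (a) Here $x$ is scalar, and $z$ is constant along trajectories. Suppose that the conclusion fails at $\bar y\in\omega$. Then there are $m+1$ distinct times in $(0,T)$ at which $F_V(\cdot,\bar y)\ne0$ and at which the divided difference of order $m$ of $U_V(\cdot,\bar y)$ is nonzero.

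Divided differences of order $m$ vanish on polynomials of degree less than $m$. By continuity, there are $\delta>0$, disjoint compact intervals $I_0,\dots,I_m$ around these times, and a box $X\times Y$ around $\bar y$ with the following property. For every $y\in X\times Y$ and every polynomial $p$ of degree less than $m$, there is an index $i$ with $|p-U_V(\cdot,y)|\ge\delta$ on all of $I_i$. Indeed, otherwise we could pick one time in each $I_i$ at which the difference is less than $\delta$, and the divided difference would be small.

Consequently, for every $v\in\mathcal P_m$, the closed sets
$$E_i=\{y\in X\times Y:\ |U_v-U_V|\ge\delta\text{ on }I_i\times\{y\}\}$$
cover $X\times Y$.

Since $F_V\ne0$ at the chosen points, we can shrink the box, independently of $v$, so that the following also holds. For each $i$ there is a nonempty open set $Z_i$ with $Z_i\times Y\subset Z$, such that every optimal trajectory from $Z_i\times Y$ passes from one side of $X$ to the other during $I_i$, with a uniform margin.

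By (10), there is $\varepsilon_0>0$ such that the trajectory of $v$ from $\zeta\in Z_i\times Y$ also crosses $X$ during $I_i$, unless $\mathcal V_v(\zeta)-V(\zeta)\ge\varepsilon_0$. On $I_i\times E_i$ we have
$$|x'|\le C+|U_v-U_V|\le C'|U_v-U_V|^2 .$$
Let $E_i^z$ be the slice of $E_i$ at $z$. By (2), a trajectory that crosses $X$ during $I_i$ has excess cost at least $|E_i^z|/(2C')$.

In both cases $\mathcal V_v-V\ge c_1|E_i^z|$ on $Z_i\times Y$, with $c_1>0$ independent of $v$. Integrating and summing over $i$ gives
$$\mathcal J(v)-\mathcal J^*\ge c_2\sum_i|E_i|\ge c_2|X\times Y|,$$
with $c_2>0$ independent of $v$. So $m$ does not suffice.

(b) Take time-independent potentials $v_k$ with $\mathcal V_{v_k}\to V$ in $L^1(Z)$ and almost everywhere. The closed loop systems are autonomous. Hence the controls generated from $(t_0,y_0)$ and from $(t_0',y_0)$ are time shifts of each other.

By (10), for almost every $(t_0,t_0',y_0)$ the same is true of the two optimal controls, on their common interval. These controls are continuous, so their initial values agree. That is, $U_V(t_0,y_0)=U_V(t_0',y_0)$. By continuity this holds throughout $Z$. ∎

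*Proof of Corollary 3.* If $f$ does not take all its values in $\operatorname{Ran}B$, then (H2) holds. If it does and $r\ge2$, then (H1) holds. In both cases $m=2$ suffices by Theorem 1.

For the negative statements, take $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi=y_1$ on $\omega$, and put
$$
W=e^t\psi(y)+C(T-t+1),\qquad\ell=-\partial_tW-f\cdot\nabla W+\tfrac12|\nabla_xW|^2,\qquad g=W(T,\cdot).
$$
For large $C$ these costs are nonnegative. By construction $W$ solves the HJB equation, so $V=W$ by verification. On $Z$ we have $U_V=-e^te_1$, which depends on $t$. For each $y\in\omega$, the field $F_V(\cdot,y)$ vanishes at most once. Theorem 2 now gives both negative statements. ∎

## 8. Examples

### 8.1 Decoupled integrators

Let $y'=u$ in $\mathbb R^d$, with cost $\frac12\int_{t_0}^T(|y|^2+|u|^2)\,dt$. Then
$$V=\tfrac12\tanh(T-t)|y|^2,\qquad U_V=-\tanh(T-t)\,y .$$
For $d=1$, Theorem 2(a) shows that every fixed time degree leaves a positive gap, however large the space degree is. For $d=2$ the problem consists of two independent copies of the scalar one, and yet $m=2$ suffices.

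For $d\geq2$, the learned potentials do not approximate $V$, and their feedbacks do not approximate $U_V$ in $L^1(Z)$. Indeed, the functions of degree less than $m$ in time form a closed subspace of $L^1(Z)$, which contains neither $V$ nor $U_V$. So minimizing the closed loop cost converges here on ansatz spaces in which $L^2(Z)$ regression of $V$ or $U_V$ keeps a positive error.

### 8.2 The test problems of [11]

All three problems satisfy (1) and Hypothesis 3.1.

- The linearized inverted pendulum has a single control and a time-dependent mass. Its first equation is $y_1'=y_2$, so (H2) holds with $e=e_1$.
- The semidiscrete Allen-Cahn equation has fewer controls than states, and its drift has the cubic part $-(y_i^3)_i$. So (H2) holds with any nonzero $e\in\ker B^\top$.
- The multi-agent problem has $f=0$ and is fully actuated, so (H1) holds.

In each case, on a sufficiently large domain, the solutions of (3) with $m=2$ are asymptotically optimal as $n\to\infty$ and $\gamma_n\to0$.

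## 9. Conclusion

For autonomous analytic systems satisfying (1), we determined the time degree needed for convergence of the averaged feedback learning method. If $B$ has rank one and the drift lies in its range, no fixed degree works for all costs. For every other such system, affine dependence on time works for all costs, and time-independent potentials do not.

The positive result is qualitative. It concerns global minimizers of the exactly averaged cost, and its proof uses very fine spatial structure. It gives no bound on the space degree needed for a prescribed accuracy, and no guarantee under noise or for finite training sets. These questions remain open, as does the case of nonautonomous drifts covered neither by Hypothesis 3.1 nor by Theorem 2(a).
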